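# No Sparse Shortcut: Quadratic Lower Bounds for Matching Global Graph Convolution Without Node Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Kernel Graph Convolution (CKGConv) matches the GD-WL test by evaluating a kernel on all $n^2$ pairs of nodes. Its pseudo-coordinates already carry global information, so a sparse support might be expected to suffice. We prove that it does not. We consider deterministic networks without node identifiers, built from joins, aggregations, top-$r$ selections and connected-component pooling. Depth, width, precision and tensor order are unrestricted, and untruncated random-walk encodings of the input graph are free. For infinitely many $n$, we construct two connected graphs with $n$ nodes and fewer than $2n$ edges that one global CKGConv layer separates. Every network of this class that separates them must store at least $n^2/100$ entries in a single step. The bound is unconditional and optimal up to the constant. For networks that only pass messages between pairs of nodes, we also prove a quadratic bound on graphs of maximum degree three, and show that the support radius must reach $n/3-5$ in the worst case.

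## 1. Introduction

Graph Transformers owe much of their expressiveness to interactions between all pairs of nodes. With a generalized distance as positional encoding, they match the Generalized Distance Weisfeiler-Lehman test (GD-WL; Zhang et al., 2023). Ma et al. (2024) showed that convolution reaches the same level, using a globally supported kernel that is a learned function of graph pseudo-coordinates.

Both designs are quadratic even on sparse graphs, but CKGConv suggests a way out. Its support is chosen independently of its pseudo-coordinates, so a small kernel can read random walks that explore the whole graph. On ZINC, five-hop supports nearly match global ones. Ma et al. remark, without proof, that localization weakens theoretical expressiveness. This leaves open whether longer walks, learned supports, sparse higher-order features or pooling can recover the guarantee at subquadratic cost.

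We show that they cannot, even in combination. Our contributions are:

- We define a class of deterministic, identifier-free *sparse networks* that contains these techniques and charges only for what is stored.
- We prove that matching **one** global CKGConv layer within this class costs **at least $n^2/100$**, for infinitely many $n$, on graphs with fewer than $2n$ edges. Cost $n^2$ suffices for all of GD-WL.
- For pairwise networks on graphs of maximum degree three, we prove that the support may need **quadratically many pairs at linear distance**, even with untruncated random-walk encodings.

## 2. Related Work

**Expressiveness of Positional Encodings.** Relative random walk probabilities (RRWP) were introduced by Ma et al. (2023). Black et al. (2024) and Zhang et al. (2024) compare walk, distance and spectral encodings, and Feng et al. (2022) study $K$-hop message passing. The closest resource lower bounds are a linear number of layers for spectral invariant networks (Gai et al., 2025) and a linear walk length (Flora et al., 2026). We leave both resources unlimited and bound the support.

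**Limits of Subquadratic Models.** Near-quadratic lower bounds are known for the diameter of sparse graphs (Roditty & Vassilevska Williams, 2013) and for similarity tasks that Transformers solve (Alman & Yu, 2025). They apply to all algorithms, assume the Strong Exponential Time Hypothesis, and concern a prescribed output. Our bound applies to a class of architectures, needs no hypothesis, and excludes *any* output that separates the two graphs.

**Computation Without Identifiers.** Our model combines the tensor-language view of Geerts & Reutter (2022) with pairing and contraction in the manner of Deep Weisfeiler Leman (Grohe et al., 2021). Tracking a few vertices that determine each constructed object is an idea of Blass et al. (1999). It is combined with extension axioms in Shelah's zero-one law (see Blass & Gurevich, 2003). Our pooling argument is a finite version of weak elimination of imaginaries for the random graph. Here exact counting must also be defeated, which we do through strong regularity.

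**Graph Constructions.** Strongly regular graphs with extension properties were built by Cameron & Stark (2002), and from random directions in an affine plane by Baker et al. (2008). We perturb the latter construction to change its number of 4-cliques. The dependence of other four-vertex counts on that number is classical (see Hestenes & Higman, 1971). Our second construction uses the rotor reflection of Brooks et al. (1940).

## 3. Methodology

### 3.1. Preliminary: CKGConv and GD-WL

Graphs are simple, undirected and without attributes. Let $A$ and $D$ be the adjacency and degree matrices, and let $M=D^{-1}A$. The $K$-RRWP pseudo-coordinates are $P_{ij}=[I,M,\dots,M^{K-1}]_{ij}$. Alternatives are the shortest-path distance (SPD) and the resistance distance (RD). CKGConv computes

$$(\chi\star\psi)(i)=\frac1{|\mathrm{supp}(i)|}\sum_{j\in \mathrm{supp}(i)}\chi(j)\,\psi(P_{ij})+b .$$

It is *global* if every support is the whole node set. GD-WL repeatedly recolors node $i$ by the multiset of pairs $(P_{ij},\text{color of }j)$ over all $j$. Global CKGConv layers with suitable kernels, interleaved with feed-forward networks, are as powerful as GD-WL (Ma et al., 2024, Proposition 3.1).

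### 3.2. Networks with Sparse Supports

A *sparse network* maintains a set of *units*, initially the nodes, and a list of *tables*. A table of order $k$ stores arbitrary values at some $k$-tuples of units. There are two initial tables, with constant values. One has order 0 and a single entry, and the other has an entry for each node.

The *view* of a tuple of units records:

- which of its positions are equal;
- the pseudo-coordinates $P_{ij}$ for all nodes $i,j$ in it, including $i=j$;
- the value or absence of every existing table at every tuple formed from its positions.

The network is a finite sequence of steps of four kinds. Each step adds a table, and all functions involved are arbitrary.

1. **Join.** Take two tables. For each tuple $\alpha$ stored in the first and each $\beta$ stored in the second, a function of the view of $(\alpha,\beta)$ either stores a value there or discards the tuple.
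2. **Aggregate.** Group the entries of a table by their projection onto a list of positions. For each nonempty group, store a function of its multiset of values.
3. **Select.** Score every pair of units $(i,j)$ by a real function of its view. For each $i$, store the $r$ largest scores, with multiplicity.
4. **Pool.** Read the entries of a table of order $2k$ as undirected edges between $k$-tuples. Create a new unit for each connected component. Store $(\alpha,C)$ for each endpoint $\alpha$ and its component $C$.

The output is a table of order 0. The *size* of a step is the number of entries it stores, where Select counts $r$ per unit. The *cost* on a graph is the largest size of any step.

This accounting favors the network. Discarded candidates and pseudo-coordinates are free, and neither the number of steps nor the size of a value is charged. The network may even be designed for the particular pair of graphs it must separate.

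### 3.3. Theory: Quadratic Cost Is Necessary for Sparse Networks

**Theorem 3.1.** *For infinitely many $n$, there are connected graphs $G_1,G_2$ with $n$ nodes and fewer than $2n$ edges such that:*

1. *One global, single-channel CKGConv layer followed by sum pooling separates them. Any one of SPD, RD and 5-RRWP suffices as pseudo-coordinates.*
2. *Every sparse network that separates them has cost at least $n^2/100$ on each. This holds even if its pseudo-coordinates include RRWP of all lengths, SPD, RD, and all eigenspace projections of the adjacency matrix, Laplacian and normalized Laplacian.*

Appendices A.1–A.3 contain the proof. A round of GD-WL is a Join of size $n^2$ followed by an Aggregate, so the bound is optimal within a factor of 100.

The graphs are subdivisions of two strongly regular graphs on $m\approx2\sqrt n$ vertices. A pair of subdivision nodes involves four of these vertices, and the two graphs differ in their four-vertex statistics. We show that a table containing one entry that involves four vertices must contain $\Omega(m^4)$ entries. With at most three vertices per entry, the two computations agree forever.

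### 3.4. Theory: Pairwise Supports Must Be Large and Long at Degree Three

A *pairwise network* starts from constant features and applies layers

$$x_i\leftarrow\phi\Big(x_i,\ \{\!\{(P_{ij},x_j):j\in\mathrm{supp}(i)\}\!\},\ \{\!\{x_j:j\in V\}\!\}\Big).$$

Membership of $j$ in $\mathrm{supp}(i)$ is any function of $(x_i,P_{ij},x_j)$. This function and $\phi$ may change between layers. The output is a function of the multiset of final features.

**Theorem 3.2.** *For all integers $h\ge0$ and $\ell\ge1$, there are two connected graphs of maximum degree three with $n=30\cdot2^h+3\ell-9$ nodes such that:*

1. *One global CKGConv layer with SPD or $n$-RRWP, followed by sum pooling, separates them.*
2. *Suppose a pairwise network with SPD and RRWP of all lengths separates them. Then, on at least one of them, some layer's support contains at least $3\cdot4^h$ pairs at distance at least $\ell+2h+2$.*

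Appendix A.4 contains the proof. Taking $h=0$, the support radius must reach $n/3-5$ for every multiple $n\ge24$ of three. Taking $\ell=2^h$, the support must contain at least $n^2/363$ pairs at distance greater than $n/33$.

## 4. Relationship with Previous Work

### 4.1. Localized and Efficient CKGConv

A localized CKGConv layer is a Join that keeps the supported pairs, followed by an Aggregate. Its cost is $\sum_i|\mathrm{supp}(i)|$. Theorem 3.2 shows that no radius $o(n)$ retains the GD-WL guarantee, however long the walks are.

The efficient implementation of Ma et al. (2024, Appendix C.7) stores only pairs with $P_{ij}\ne0$ and treats the others by global pooling. By Theorem 3.1, no other choice of default kernel value makes such a scheme subquadratic on all sparse graphs while retaining the guarantee.

### 4.2. Efficient Graph Transformers

Linear attention and virtual nodes aggregate to order 0 and join the result back, at cost $n$. Rewiring by a rule on features and pseudo-coordinates is a Join. Top-$r$ attention, as used by De Schouwer et al. (2026), is a Select, a Join and an Aggregate, provided that tied scores are kept or dropped together. Theorem 3.1 applies to any mixture of these layers with the listed encodings.

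### 4.3. Higher-Order and Hierarchical Networks

Tuples grown along edges, such as paths, rings and rooted neighborhoods, arise from repeated Joins. Contracting a learned set of edges is a Pool. Networks with such features can separate some graphs that GD-WL cannot. Theorem 3.1 shows that they still cannot *subsume* GD-WL at cost $o(n^2)$ on sparse graphs.

## 5. Limitations

Theorem 3.1 is not a running-time bound for arbitrary algorithms. It excludes random identifiers, random sampling, tie-breaking by node index and arbitrarily chosen eigenvector bases. Some such restriction is necessary, because message passing with identifiers and unlimited depth and width is universal on connected graphs (Loukas, 2020). Only encodings of the input graph are free, so encodings of a derived graph must be computed by the network. The graphs in Theorem 3.1 have maximum degree $\Theta(\sqrt n)$, and our bounded-degree result covers pairwise networks only. Both results concern the worst case.

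## 6. Conclusion

Among the identifier-free networks considered here, global CKGConv attains GD-WL at optimal cost up to a constant, even on sparse graphs. Longer walks, adaptive supports, higher-order features and pooling do not change the exponent. Whether the full bound holds at bounded degree remains open.

## A. Theory and Proof

### A.1. Two Strongly Regular Seed Graphs

A $d$-regular graph on $m$ vertices is *strongly regular* with parameters $(m,d,\lambda,\mu)$ if adjacent vertices have $\lambda$ common neighbors and distinct nonadjacent vertices have $\mu$. We use the following immediate consequence.

**(R)** Given at most two vertices, the number of further vertices with prescribed adjacencies to them depends only on the parameters, the prescription, and whether the given vertices are adjacent.

**Lemma A.1.** *For every large prime $q$, there are strongly regular graphs $X_1,X_2$ on $m=q^2$ vertices with equal parameters and different numbers of 4-cliques, both satisfying:*

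**(E)** *Given $t\le8$ distinct vertices, the number of further vertices with any prescribed adjacencies to them is $(2^{-t}+o(1))m$, uniformly as $q\to\infty$.*

*Proof.* The plane $\mathbb F_q^2$ has $q+1$ directions. For a set $S$ of $s$ directions, let $X_S$ join two points when their line has direction in $S$. Its degree is $s(q-1)$. Consider two points on a line of direction $\delta$. Their common neighbors off that line correspond to ordered pairs of distinct directions in $S\setminus\{\delta\}$. Hence $X_S$ is strongly regular with
$$\lambda=q-2+(s-1)(s-2),\qquad \mu=s(s-1).$$

*Extension property.* Include each direction in $S$ independently with probability $1/2$. Fix $t$ points and a prescription. All but $O(q)$ other points see the given points in $t$ distinct directions, so the expected count is $2^{-t}m+O(q)$. Changing one direction changes the count by at most $8q$.

McDiarmid's (1989) inequality says that a function of $k$ independent variables, each affecting it by at most $c$, deviates from its mean by $u$ or more with probability at most $2\exp(-2u^2/(kc^2))$. For $u=q^{7/4}$, this is $\exp(-\Omega(\sqrt q))$. A union bound over $O(q^{16})$ choices gives a set $S$ satisfying (E). The property survives any change to twelve directions.

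*Changing the clique count.* For a four-point set $Q$, let $\operatorname{dir}(Q)$ be the set of directions of its pairs. Call a set of six directions *realized* if it equals some $\operatorname{dir}(Q)$. For $q\ge7$, the points $(0,0),(1,0),(0,1),(2,3)$ give a realized set $\{a_1,\dots,a_6\}$.

Any five directions lie in at most $5!$ realized sets. Indeed, assigning them to the pairs $p_1p_2,p_1p_3,p_2p_3,p_1p_4,p_2p_4$ determines the four points up to translation and scaling, and so determines the direction of $p_3p_4$.

For large $q$ we can therefore choose new directions $b_1,\dots,b_6$ in turn, each forming no realized set with five of the directions $a_i,b_i$ already chosen. Then $\{a_1,\dots,a_6\}$ is the only realized subset of these twelve directions.

For $I\subseteq\{1,\dots,6\}$, form $S_I$ by deleting all twelve from $S$, then adding $a_i$ for $i\in I$ and $b_i$ for $i\notin I$. These 64 sets have equal size. Let $\kappa_I$ be the number of 4-cliques in $X_{S_I}$. Then
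$$\sum_I(-1)^{|I|}\kappa_I=\sum_Q\sum_I(-1)^{|I|}\,\mathbf 1[\operatorname{dir}(Q)\subseteq S_I].$$
If $\operatorname{dir}(Q)$ misses both $a_i$ and $b_i$ for some $i$, the inner sum cancels. Otherwise $\operatorname{dir}(Q)$ consists of six of the twelve directions, so it is $\{a_1,\dots,a_6\}$ and the inner sum is 1. The total is positive, so the $\kappa_I$ are not all equal. Choose two that differ. ∎

### A.2. The Subdivisions and Their Pseudo-coordinates

Let $G_z$ be obtained from the seed $X_z$ by subdividing each edge once. We say *vertex* for the seeds and *node* for their subdivisions. Both $G_z$ are connected, with
$$n=m+md/2=(\tfrac14+o(1))m^2$$
nodes and $md<2n$ edges. The *base* of a node is $\{a\}$ if the node is the vertex $a$, and $\{a,b\}$ if it subdivides the edge $ab$.

A *local isomorphism* is an isomorphism from an induced subgraph of a specified seed to an induced subgraph of a specified seed. The two seeds may coincide, and the map may be empty. It acts naturally on nodes whose bases lie in its domain. By (E), it extends to any superset of its domain with at most nine vertices.

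**Lemma A.2.** *For all encodings in Theorem 3.1, $P_{gi,gj}=P_{ij}$ whenever $g$ is a local isomorphism defined on the bases of $i$ and $j$.*

*Proof.* Let $B$ and $N$ be the adjacency and vertex-edge incidence matrices of a seed. For its subdivision,
$$A=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix},\qquad D=\begin{pmatrix}dI&0\\0&2I\end{pmatrix},\qquad NN^\top=dI+B.$$
By induction, every noncommutative polynomial in $A,D$ has the form
$$\begin{pmatrix}F_1&F_2N\\N^\top F_3&cI+N^\top F_4N\end{pmatrix},$$
where the $F_k$ are polynomials in $B$. By strong regularity, each $F_k$ is a linear combination of $I$, $B$ and the all-ones matrix $J$. These coefficients and $c$ are the same for both seeds. Apart from the term $cI$, entry $(i,j)$ is the sum of the appropriate $(F_k)_{ab}$ over $a\in\operatorname{base}(i)$ and $b\in\operatorname{base}(j)$. So $g$ preserves it.

The matrices $D^{-1}$ and $D^{-1/2}$ are polynomials in $D$. By interpolation on the union of the two spectra, each eigenspace projection and the Laplacian pseudoinverse $L^+$ is given by one polynomial in $A,D$ for both graphs. Finally, SPD is the least $k$ with $M^k_{ij}>0$, and RD equals $L^+_{ii}+L^+_{jj}-2L^+_{ij}$. ∎

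*Proof of Theorem 3.1(1).* For disjoint seed edges $e,f$, let $\tau(e,f)$ count the seed edges between them. Four times the number of ordered pairs with $\tau=0$ equals
$$\sum_{a,b,u,v\text{ distinct}}B_{ab}B_{uv}(1-B_{au})(1-B_{av})(1-B_{bu})(1-B_{bv}).$$
Expand the product. The term containing all four cross factors is 24 times the number of 4-cliques. Every other term omits a cross factor, say $B_{au}$. For fixed $b,v$, its sum over $a\ne u$ is a product of two one-vertex counts, minus the contribution of $a=u$. By (R), all these terms agree in the two seeds. So the number of pairs with $\tau=0$ differs.

Among pairs of disjoint edges, each of the three encodings takes one value when $\tau=0$, the same in both graphs, and never takes it otherwise:

- **SPD.** It is 6 if $\tau=0$ and 4 otherwise, since the seeds have diameter two.
- **5-RRWP.** It is therefore the zero vector exactly when $\tau=0$.
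- **RD.** A unit flow leaving the node $e$ splits as $\frac12\pm x$, with energy $\frac12+2x^2$, and likewise at $f$. Thus $\mathrm{RD}(e,f)=1+\frac12y^\top L_X^+y$, where $y=\mathbf 1_e-\mathbf 1_f$ and $L_X$ is the seed Laplacian. Write $L_X^+=c_0I+c_1B+c_2J$. Here $c_1\ne0$, because $B$ has two distinct eigenvalues on $\mathbf 1^\perp$. Then $\mathrm{RD}(e,f)=1+2c_0+c_1(2-\tau)$.

Every other pair of nodes involves at most three vertices. By (R) and Lemma A.2, these pairs give the same multiset of encodings in both graphs.

Let $\psi$ equal 1 at the distinguished value and 0 at the finitely many other values that occur. An MLP can interpolate these values. With $\chi\equiv1$, the pooled output $\frac1n\sum_{i,j}\psi(P_{ij})$ differs on $G_1$ and $G_2$. ∎

### A.3. Sparse Networks of Small Cost Cannot Separate the Subdivisions

*Proof of Theorem 3.1(2).* Run a network on both graphs, and suppose its cost is below $n^2/100$ on at least one.

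**Two counting facts.** By (E), a local isomorphism on $a$ vertices extends to any given superset of $b\le6$ vertices with at least
$$\nu(a,b)=(1-o(1))\,\frac{m^{b-a}\,2^{\binom a2-\binom b2}}{(b-a)!}$$
different image sets, where we set $\nu(a,a)=1$. For $a\le3$, $4\le b\le6$ and large $q$,
$$\nu(0,a)\,\nu(a,b)\ \ge\ (1-o(1))\frac{m^4}{64\cdot24}=(1-o(1))\frac{n^2}{96}>\frac{n^2}{100}.\tag{1}$$

Next, let $g$ have domain $U$ with $|U|\le3$. By (R), the sets $U$ and $gU$ have equally many supersets of size at most three of each isomorphism type over $U$. Hence:

**(M)** These supersets can be matched bijectively so that $g$ extends to a local isomorphism from each one onto its partner.

**The invariant.** We prove the following by induction over the steps.

- **(I1)** Every unit $i$ of either run has a base of at most three vertices in its seed. A local isomorphism $g$ defined on that base sends $i$ to a unit $gi$ of the target run, with base $g(\operatorname{base}(i))$. This action depends only on the restriction of $g$ to the base, respects identities and composition, and is the natural action on nodes.
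- **(I2)** Every table is *uniform*: if $\alpha$ is stored and $g$ is defined on its base, then $g\alpha$ is stored with the same value. The base of a tuple is the union of the bases of its units.
- **(I3)** Every stored tuple has a base of at most three vertices.

These hold initially. Because $g$ has an inverse, it also preserves distinctness of units and absence of entries. With Lemma A.2, it follows that local isomorphisms preserve views.

**Join.** The new table is uniform because views are preserved. By (I3) for the input tables, a new entry has a base of size $b\le6$. If $b\ge4$, uniformity produces at least $\nu(0,b)>n^2/100$ entries in *each* run, contrary to the cost assumption. So (I3) holds.

**Aggregate.** Let $\alpha$ be the projection of a stored tuple. Its base $U$ has at most three vertices. Let $g$ have domain $U$, and partition the entries projecting to $\alpha$ according to their bases. For each superset in (M), the extension of $g$ maps the corresponding part bijectively onto the part for $g\alpha$ with the partner base. It preserves values. The two groups therefore have equal multisets, and the new table is uniform.

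**Select.** Let the unit $i$ have a base of size $a$, and let $g$ have this base as its domain. Each run has at least $\nu(0,a)$ units. The cost assumption and (1) give $r<\nu(a,b)$ for $4\le b\le6$.

Suppose $(i,j)$ has a base of size $b\ge4$. Extending the identity shows that its score occurs more than $r$ times in row $i$. Extending $g$ shows the same for row $gi$. The argument also applies with the two rows exchanged. Every remaining score arises only from pairs with bases of size at most three, and has equal multiplicity in both rows by (M). So the two top-$r$ lists agree.

**Pool.** Call the endpoint tuples *objects*, and write $\alpha\approx\beta$ if they lie in the same component. The bases of two adjacent objects together contain at most three vertices. Local isomorphisms send objects to objects, as one sees by extending them to the base of an incident edge. Define
$$\operatorname{core}(\alpha)=\bigcap_{\beta\approx\alpha}\operatorname{base}(\beta),$$
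which depends only on the component. We need three claims.

*(a) If $\alpha\approx\beta$ and $g$ is defined on both bases, then $g\alpha\approx g\beta$.*

Induct on the length of a path from $\alpha$ to $\beta$, and let $\alpha'$ be its second object. Restrict $g$ to the two bases, then extend it to include the base of $\alpha'$. This involves at most six vertices. By uniformity, $g\alpha$ is adjacent to $g\alpha'$. By induction, $g\alpha'\approx g\beta$.

*(b) If $g$ has domain $\operatorname{base}(\alpha)$, then $\operatorname{core}(g\alpha)=g(\operatorname{core}(\alpha))$.*

Let $v\in\operatorname{base}(\alpha)$ lie outside the core, and choose $\beta\approx\alpha$ whose base omits $v$. Extend $g$ to that base. Then $g\beta\approx g\alpha$ by (a), and the base of $g\beta$ omits $gv$. So $gv$ lies outside the core of $g\alpha$. Apply the same argument to $g^{-1}$.

*(c) If $g$ maps $\operatorname{base}(\alpha)$ into the same seed and fixes the core pointwise, then $g\alpha\approx\alpha$.*

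First suppose that $g$ moves just one vertex $v$, to $v'$. Choose $\beta\approx\alpha$ whose base omits $v$. By (E), choose copies of the vertices of $\operatorname{base}(\beta)\setminus\operatorname{base}(\alpha)$ outside $\operatorname{base}(\alpha)\cup\{v'\}$. Require them to keep their adjacencies to each other and to $\operatorname{base}(\alpha)$, and to be adjacent to $v'$ exactly when they are adjacent to $v$.

Sending those vertices to their copies extends both the identity on $\operatorname{base}(\alpha)$ and $g$. The two extensions agree on $\operatorname{base}(\beta)$, so they send $\beta$ to the same object $\beta'$. By (a), $\alpha\approx\beta'\approx g\alpha$.

Next suppose that $g$ sends all the non-core vertices $v_1,\dots,v_p$ to vertices $v'_1,\dots,v'_p$ outside $\operatorname{base}(\alpha)$. Choose fresh vertices $w_1,\dots,w_p$ in turn, such that:

- $w_k$ has the same neighbors in the core as $v_k$;
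- for $l\ne k$, it is adjacent to each of $v_l,v'_l,w_l$ exactly when $v_k$ is adjacent to $v_l$.

Each choice involves at most $(3-p)+2p+(p-1)\le8$ earlier vertices, so (E) applies. Replace the $v_k$ by the $w_k$ one at a time. Each replacement is a local isomorphism that moves a single vertex, which lies outside the core by (b). It therefore preserves the component. Replacing the $v'_k$ by the $w_k$ leads from $g\alpha$ to the same object.

In general, use (E) to choose a local isomorphism $g'$ that fixes the core and sends the rest of $\operatorname{base}(\alpha)$ outside $\operatorname{base}(\alpha)\cup\operatorname{base}(g\alpha)$. The preceding case gives $\alpha\approx g'\alpha\approx g\alpha$. This proves (c).

Now give each new unit $C$ its core as base. For $g$ defined on this core, choose $\alpha\in C$ and extend $g$ from the core to $\operatorname{base}(\alpha)$. Let $gC$ be the component of the image of $\alpha$. By (b) and (c), this does not depend on the extension. By (a), it does not depend on $\alpha$.

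Identities and composition are respected by construction, and (b) gives the correct base, so (I1) holds. If $\alpha\in C$, then $\operatorname{base}(C)\subseteq\operatorname{base}(\alpha)$ and $g\alpha\in gC$. So the new table satisfies (I2) and (I3). Older tables contain no new units and are unaffected.

**The output.** Apply (I2) to the empty local isomorphism from $X_1$ to $X_2$, and to its inverse. Every table of order 0 agrees in the two runs, so the outputs are equal. ∎

### A.4. Pairwise Networks on Graphs of Maximum Degree Three

*Proof of Theorem 3.2.*

**Construction.** Let $T$ consist of a left and a right complete binary tree of height $h$, whose roots are joined by a path with $\ell$ edges. The *frame* consists of three copies of $T$, with nodes $(t,j)$ for $j\in\mathbb Z_3$.

A *rotor* is a cycle $c_0c_1\cdots c_8$ with a pendant node $p_a$ attached to $c_{3a+1}$ for each $a\in\mathbb Z_3$. Its *terminals* are $c_0,c_3,c_6$, and its other nine nodes are *interior*.

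To form $H_1$, attach a rotor at each leaf $t$ of $T$ by identifying $c_{3j}$ with $(t,j)$. To form $H_2$, use $(t,-j)$ instead at the right leaves. Both graphs are connected, have maximum degree three, and have
$$3(2^{h+2}+\ell-3)+18\cdot2^h=n$$
nodes. Relabeling the frame by $j\mapsto-j$ shows that $H_2$ is also isomorphic to $H_1$ with its *left* rotors reflected.

**Part 1.** We show that the sums of all pairwise distances differ. Deleting pendant nodes does not change other distances. Deleting all left pendants, all right pendants, or both makes the two graphs isomorphic, since a bare cycle is symmetric under reflection. By inclusion-exclusion, only pairs of a left and a right pendant contribute to the difference.

Within a rotor, the distance from $p_a$ to $c_{3j}$ is $\delta(j-a)$, where $\delta(0),\delta(1),\delta(2)=2,3,5$. A path from a left to a right rotor uses at least $\ell+2h$ frame edges. Changing copies of $T$ on the way costs at least three more edges, while the values of $\delta$ differ by at most three. So one copy suffices. After subtracting $\ell+2h$, the distance from a left $p_a$ to a right $p_b$ is
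$$\min_j[\delta(j-a)+\delta(j-b)]\ \text{ in }H_1,\qquad \min_j[\delta(j-a)+\delta(-j-b)]\ \text{ in }H_2.$$
As $b$ varies, these values are $4,5,5$ in $H_1$ and $4,5,6$ in $H_2$. The kernel $\psi=\mathrm{SPD}$ therefore separates the graphs, and SPD is a function of $n$-RRWP.

**Part 2.** For terminals $u,v$ of one rotor, let $R_k(u,v)$ be the probability that a random walk from $u$ immediately enters the rotor's interior and first leaves it at $v$, at step $k$. All terminals have degree three, so reversing walks shows that $R_k$ is symmetric. By rotation, it is circulant. A symmetric $3\times3$ circulant is invariant under every permutation of its indices.

Decomposing walks into such excursions shows that reflecting a rotor changes no $M^k_{ij}$ with $i,j$ outside its interior. Hence two partial maps from $H_1$ to $H_2$ preserve RRWP of all lengths, and thus SPD:

- $f_L$, the identity on the frame and the left interiors;
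- $f_R$, which sends $(t,j)$ to $(t,-j)$ and is the identity on the right interiors.

Both graphs admit the rotation of the three copies of $T$, together with independent automorphisms of the two rooted binary trees. These symmetries have the same node orbits in both graphs, and $f_L,f_R$ preserve the orbits.

Call a pair *crossing* if it consists of a left interior node and a right interior node. Such a pair has distance at least $\ell+2h+2$, and its orbit contains $3\cdot4^h$ pairs. Supports are invariant under automorphisms. It therefore suffices to show that the outputs agree if no support in either run contains a crossing pair.

Assume inductively that features are constant on orbits and equal in the two graphs. Then $f_L$ and $f_R$ preserve support membership and messages $(P_{ij},x_j)$.

- For a left interior node, $f_L$ matches all its messages.
- For a right interior node, $f_R$ does.
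- For a frame node $i$, $f_L$ matches the messages from the frame and the left interiors. The map $f_R$ matches its messages from the right interiors with those received by $f_R(i)$ in $H_2$. A rotation of $H_2$ takes $f_R(i)$ to $i$ and preserves the right interiors, so these agree with the ones received by $i$.

The global feature multisets also agree. The induction continues through every layer, and the outputs are equal. ∎
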